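\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\SCE}{\mathrm{SCE}}
\newcommand{\CE}{\mathrm{CE}}

\title{Calibration on unseen domains: The minimax number of\\ training domains at every per-domain sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

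\begin{document}
\maketitle

\begin{abstract}
A predictor that is calibrated on pooled data can be miscalibrated in every domain where it is deployed. We determine how many randomly drawn training domains are needed to prevent this when each domain supplies only $n$ labeled samples. Our only assumption is that one of $2^d$ candidate predictors is calibrated in all domains. For every $n\ge2$, the minimax number of domains for expected calibration error $\eps$ on an unseen domain is
\[
\Theta\Big(\frac{d}{\eps}+\frac{d}{n^2\eps^5}+\frac{d}{n^3\eps^6}\Big),
\]
with no logarithmic factors, and for $n=1$ no number of domains suffices. For the smooth calibration error, the answer is $\Theta(d/\eps+d/(n^2\eps^4))$. Asking also for excess squared risk $\alpha\ge\eps$ adds $\Theta(d/\alpha^2)$ in both cases. The lower bounds hold for learners that may output arbitrary randomized predictors. The upper bounds extend to classes of pseudo-dimension $d$ at the cost of one logarithmic factor.
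\end{abstract}

\section{Introduction}

A predicted probability is useful to a decision maker when it is calibrated: among the cases that receive score $s$, a fraction $s$ are positive. The relevant cases are those that this decision maker encounters. A clinic that adopts a risk score needs it to be calibrated on its own patients, and calibration on data pooled from other clinics gives no such assurance, because errors of opposite signs cancel in the pool. Multi-domain calibration \citep{wald} therefore asks for one predictor that is calibrated in each domain separately, including domains that contributed no training data.

This paper studies the amount of data that this goal requires. There are two resources, the number of training domains and the number of samples from each of them. When domains are clinics, devices or individual users, the first can be large while the second is far too small to estimate a calibration error in any single domain. We ask whether many small domains can replace a few large ones, and at what rate of exchange.

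\subsection{Problem description}

A domain is a distribution $P$ of a pair $(x,y)\in\X\times\{0,1\}$. Domains are drawn from an unknown distribution $\Pi$. The learner receives $k$ independent batches. Batch $e$ consists of $n$ independent samples $\{(x_i^e,y_i^e)\}_{i=1}^n$ from a domain $P^e\sim\Pi$. The learner outputs a predictor $g$, which maps $x$ to a possibly random score $S\in[0,1]$. The predictor is evaluated on a new domain $P\sim\Pi$, from which it receives no data other than the point $x$ to be scored.

\textbf{Calibration:} For a test function $w:[0,1]\to[-1,1]$, write $c_P(w)=\E_P[w(S)(y-S)]$.

\begin{definition}[Calibration errors]
The expected calibration error and the smooth calibration error of $g$ on $P$ are
\[
\ECE_P(g)=\sup_{w}c_P(w)=\E_P\big|\E_P[y\mid S]-S\big|,\qquad
\SCE_P(g)=\sup_{w\ \text{1-Lipschitz}}c_P(w).
\]
For $\CE\in\{\ECE,\SCE\}$, the error on an unseen domain is $\CE_\Pi(g)=\E_{P\sim\Pi}\CE_P(g)$.
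\end{definition}

The supremum is taken inside the average over domains, so errors in different domains cannot cancel. We always have $\SCE\le\ECE$. The smooth error goes back to \citet{kakade}, and \citet{blasiok} show that it is equivalent to an earthmover distance from calibration.

\textbf{Accuracy:} A calibrated predictor may be uninformative. We therefore also control the squared risk $R_\Pi(g)=\E_{P\sim\Pi}\E_P(y-S)^2$.

The learner knows a class $\F$ of functions from $\X$ to $[0,1]$, some member of which is calibrated in all domains. The problem is to find, for each $n$, the smallest $k$ at which it can achieve a prescribed calibration error and accuracy.

\subsection{Related works}

\citet{wald} relate multi-domain calibration to invariant risk minimization \citep{arjovsky}. They bound the number of domains after which calibration removes spurious features, in linear Gaussian models whose domains are in general position and known exactly. \citet{parulekar} treat random interventions in linear structural equation models. \citet{kim} and \citet{yu} obtain guarantees on new distributions by restricting or measuring the shift from the training data. \citet{li} screen candidates with bias-corrected quadratic statistics summed over domains and then minimize the risk among those that remain, and Algorithm~\ref{alg} uses the same two steps. Their guarantee for calibration on unseen domains requires a diversity condition and uniform convergence within each training domain. In multicalibration \citep{hebert}, whose sample complexity is studied by \citet{collina}, the groups are known functions of the features. Here the domain is hidden from the predictor.

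The model of random domains appears in \citet{blanchard} and \citet{garg}. \citet{dwork} characterize the number of domains needed for small classification error, with each domain sampled enough for uniform convergence. \citet{aliakbarpour} show that very few samples per task can suffice to learn a representation that is later adapted to each new task. \citet{tian} show that $n$ samples per individual identify a population of Bernoulli parameters only to accuracy $1/n$. None of these three works concerns calibration.

Our tools come largely from testing. Debiased and kernel statistics for calibration in one domain are developed by \citet{kumar18}, \citet{kumar19}, \citet{widmann} and \citet{lee}. Our binned statistic uses the normalization of the closeness tester of \citet{chan}, and the two terms of our $\ECE$ rate that involve $n$ correspond to the two regimes of closeness testing on the alphabet of (domain, bin) pairs. The high-confidence version of that problem is solved by \citet{dgkpp}. Hiding light elements among heavy ones is a lower bound device of \citet{batu}, which we use in a Poissonized form similar to that of \citet{dk}.

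\subsection{Our contributions}

We determine the minimax number of domains up to universal constants, jointly in the size of the class, the per-domain sample size, the calibration error and the excess risk. To our knowledge, no minimax rate was known for this problem, and the existing learning guarantees need $n$ to grow with the complexity of the class or with $1/\eps$. We show that $n=2$ suffices, with no parametric model and no diversity condition.

The upper bound uses a pairwise statistic that is clipped in each domain. The clipping lets a single test handle both slight miscalibration in most domains and severe miscalibration in rare ones. For the lower bound, hardness of testing is not enough, since a learner can merge nearby scores or randomize between candidates to remove errors that it cannot detect. We construct pairs of nearly indistinguishable domain distributions for which no predictor at all is well calibrated under both.

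\subsection{Organization and Notation}

Section~\ref{sec2} defines the benchmark and states the minimax rates. Section~\ref{sec3} gives the algorithms and their guarantees. Section~\ref{sec4} gives the lower bounds, and Section~\ref{sec5} concludes. The proofs are in Appendices~\ref{appA} and~\ref{appB}. The constants $c,C$ and those hidden by $\lesssim$ and $\asymp$ are universal. We make the customary measurability assumptions on $\Pi$ and $\F$.

\section{Invariant benchmark and its domain complexity}\label{sec2}

In this section, we introduce the benchmark in Section~\ref{sec2-1} and state the main result in Section~\ref{sec2-2}.

\subsection{Invariant benchmark}\label{sec2-1}

\begin{condition}[An invariant candidate exists]\label{cond}
The set $\mathcal I=\{f\in\F:\ECE_\Pi(f)=0\}$ is nonempty.
\end{condition}

A learner who knew $\Pi$ could attain the risk $R^*=\inf_{f\in\mathcal I}R_\Pi(f)$ with no calibration error. Condition~\ref{cond} allows both the law of $x$ and the law of $y$ given $x$ to change across domains. The next example illustrates this and underlies our lower bounds.

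\begin{example}\label{ex}
Fix $v$ and $0<\beta\le\omega$ with $[v-5\omega,v+5\omega]\subseteq[1/4,3/4]$. On $\X=\{1,2,3\}$, let
\[
f_0=v+\omega(-3,1,1),\qquad f_1=v+\omega(-1,-1,3).
\]
For $t\in[-1,1]$, define the following domains.
\begin{center}
\begin{tabular}{lll}
\hline
Domain & Law of $x$ & $\E[y\mid x]$\\
\hline
$P_-$ & $(1/2,\,1/2,\,0)$ & $v+\omega(-3,1,*)$\\
$P_+$ & $(0,\,1/2,\,1/2)$ & $v+\omega(*,-1,3)$\\
$M_{0,t}$ & $(1/4,\,1/2,\,1/4)$ & $v+\omega(-3,0,3)+t\beta(0,1,-2)$\\
$M_{1,t}$ & $(1/4,\,1/2,\,1/4)$ & $v+\omega(-3,0,3)+t\beta(-2,1,0)$\\
\hline
\end{tabular}
\end{center}
Both predictors are calibrated on $P_-$, on $P_+$ and on $M=(P_-+P_+)/2=M_{0,0}=M_{1,0}$. For $t\ne0$, the predictor $f_j$ is calibrated on $M_{j,t}$ and $f_{1-j}$ is not.
\end{example}

If the sign of $t$ is random, pooling the domains $M_{j,t}$ gives $M$ for both values of $j$. The identity of the invariant predictor then appears only in the dependence between samples from the same domain.

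\subsection{Minimax domain complexity}\label{sec2-2}

\begin{definition}[Domain complexity]
Let $K_{\CE}(d,n,\eps,\alpha)$ be the smallest $k$ with the following property. For every $\X$ and every class with $|\F|\le2^d$, there is a learner whose output $\hat g$ satisfies
\begin{equation}\label{goal}
\CE_\Pi(\hat g)\le\eps\quad\text{and}\quad R_\Pi(\hat g)\le R^*+\alpha
\end{equation}
with probability at least $2/3$, for every $\Pi$ that satisfies Condition~\ref{cond}.
\end{definition}

The choice $\alpha=1$ removes the accuracy requirement. Define
\[
\Gamma_{\ECE}=\frac1{\alpha^2}+\frac1\eps+\frac1{n^2\eps^5}+\frac1{n^3\eps^6},\qquad
\Gamma_{\SCE}=\frac1{\alpha^2}+\frac1\eps+\frac1{n^2\eps^4}.
\]

\begin{theorem}[Minimax number of domains]\label{main}
There is a universal $\eps_0>0$ such that, for all integers $d\ge1$ and $n\ge2$, all $0<\eps\le\eps_0$ and all $\alpha\in[\eps,1]$,
\[
K_{\ECE}(d,n,\eps,\alpha)\asymp d\,\Gamma_{\ECE},\qquad K_{\SCE}(d,n,\eps,\alpha)\asymp d\,\Gamma_{\SCE}.
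\]
\end{theorem}

Theorem~\ref{main} follows from Theorems~\ref{upper} and~\ref{lower} below. For $\ECE$ with $\alpha=1$, it gives three regimes.
\begin{center}
\begin{tabular}{lccc}
\hline
Samples per domain & $2\le n\le\eps^{-1}$ & $\eps^{-1}\le n\le\eps^{-2}$ & $n\ge\eps^{-2}$\\
Number of domains & $d/(n^3\eps^6)$ & $d/(n^2\eps^5)$ & $d/\eps$\\
\hline
\end{tabular}
\end{center}
The boundaries between the regimes do not involve $d$. A richer class calls for more domains, but never for larger ones.

\begin{remark}[Optimal allocation of labels]
For $\alpha=1$, minimizing $nK_{\CE}$ over $n$ shows that the optimal total number of labels is of order $d/\eps^3$ for $\ECE$, attained at $n\asymp\eps^{-2}$. For $\SCE$ it is of order $d/\eps^{5/2}$, attained at $n\asymp\eps^{-3/2}$. In comparison, estimating every candidate's binned error in every domain by uniform convergence uses about $(d+1/\eps)/\eps^2$ samples from each of $d/\eps$ domains, or $d^2/\eps^3+d/\eps^4$ labels.
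\end{remark}

\section{Learning from small domains}\label{sec3}

We describe the algorithm in Section~\ref{sec3-1}, analyze it in Section~\ref{sec3-2}, and give an oracle-efficient variant in Section~\ref{sec3-3}.

\subsection{Screening with clipped pairwise statistics}\label{sec3-1}

Fix $f\in\F$ and a batch, and put $s_i=f(x_i)$ and $r_i=y_i-s_i$.

For $\ECE$, divide $[0,1]$ into $B=\lceil2/\eps\rceil$ equal bins. Let $N_b$ be the number of scores in bin $b$, and set
\begin{equation}\label{Tbin}
T_f=\sum_{b:\,N_b\ge2}\frac1{N_b}\sum_{i\ne j:\ s_i,s_j\in\text{bin }b}r_ir_j,\qquad A=\frac{n^2}{4B+2n},\qquad V=2\min(n,B).
\end{equation}
Let $\bar f$ be $f$ rounded to the midpoint of its bin, so that $|\bar f-f|\le\eps/4$.

For $\SCE$, let $\bar f=f$ and set
\begin{equation}\label{Tker}
T_f=\frac1n\sum_{i\ne j}r_ir_j\,\frac{1+\min(s_i,s_j)}2,\qquad A=\frac n8,\qquad V=2.
\end{equation}
In both cases the sums run over ordered pairs, and the tuning parameters are
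\begin{equation}\label{tune}
\lambda=\frac1{256}\min\Big\{\frac{A\eps^2}{V},\sqrt{\frac\eps V}\Big\},\qquad
\kappa=\lambda^2V=2^{-16}\min\Big\{\frac{A^2\eps^4}{V},\eps\Big\}.
\end{equation}

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$k$ batches, a finite class $\F$, and $\lambda,\kappa$ from \eqref{tune}.}
\Output{A predictor $\hat g$.}
\textbf{Step 1}: For each $f\in\F$ and each batch $e$, compute $W_f^e=\max\{-1,\min(1,\lambda T_f^e)\}$.

\textbf{Step 2}: Keep the candidates in $\widehat{\mathcal I}=\{f\in\F:k^{-1}\sum_eW_f^e\le6\kappa\}$.

\textbf{Step 3}: Choose $f\in\widehat{\mathcal I}$ minimizing $\sum_{e,i}(y_i^e-f(x_i^e))^2$, or any $f\in\F$ if $\widehat{\mathcal I}$ is empty. Return $\hat g=\bar f$.
\caption{Calibration from small domains}\label{alg}
\end{algorithm}

The statistics omit the terms with $i=j$, so they have mean zero whenever $f$ is calibrated, however small $n$ is. Each domain supplies only weak evidence, and Step 2 accumulates this evidence without making a decision about any single domain.

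\subsection{Theoretical properties}\label{sec3-2}

Let $\theta_P=\E[T_f\mid P]$. Define the squared calibration errors
\[
\rho_P^2(f)=\E_P\big(\E_P[y\mid f(x)]-f(x)\big)^2,\qquad \rho^2(f)=\E_{P\sim\Pi}\,\rho_P^2(f).
\]

\begin{lemma}[Moments in one domain]\label{moments}
Let $n\ge2$. For each $f$ and $P$, there is $m_P\in[0,1]$ such that
\[
\CE_P(\bar f)\le m_P+\eps/4,\qquad Am_P^2\le\theta_P\le n\rho_P^2(f),\qquad \Var(T_f\mid P)\le V+6\theta_P.
\]
\end{lemma}

Lemma~\ref{moments} assumes nothing about the distribution of the scores. The unconditional variance of $T_f$ can still be large, because $\theta_P$ varies across domains. Clipping removes this difficulty.

\begin{lemma}[Moments after clipping]\label{clip}
Let $n\ge2$, $\eps\le1$ and $h_f=\E_{P\sim\Pi}\min(1,\lambda\theta_P)$. Then
\[
h_f/2-2\kappa\le\E W_f\le2h_f+\kappa,\qquad \E W_f^2\le2h_f+\kappa.
\]
If $\rho^2(f)\le\lambda V/n$, then $h_f\le\kappa$. If $\CE_\Pi(\bar f)>\eps$, then $h_f\ge32\kappa$.
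\end{lemma}

For a miscalibrated candidate, the second moment of $W_f$ is thus at most a constant times its mean. This is why the number of domains scales as $1/\kappa$ rather than $1/\kappa^2$.

\begin{theorem}[Guarantee for Algorithm~\ref{alg}]\label{upper}
Let $n\ge2$, $0<\eps\le\alpha\le1$ and $0<\delta\le1/2$. Suppose that $\F_0=\{f\in\F:\rho^2(f)\le\lambda V/n\}$ is nonempty. If $k\ge C\,\Gamma_{\CE}\log(|\F|/\delta)$, then with probability at least $1-\delta$,
\[
\CE_\Pi(\hat g)\le\eps\quad\text{and}\quad R_\Pi(\hat g)\le\min_{f\in\F_0}R_\Pi(f)+\alpha.
\]
\end{theorem}

Since $\mathcal I\subseteq\F_0$, Theorem~\ref{upper} gives the upper bounds in Theorem~\ref{main}. It also tolerates some violation of Condition~\ref{cond}. For $\ECE$ and $n\le\eps^{-2}$, the tolerance $\lambda V/n$ is of order $\eps^2\min(1,n\eps)$. The next corollary covers infinite classes, such as logistic models and ReLU networks of bounded size.

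\begin{corollary}[Infinite classes]\label{pdim}
Let $\F$ have pseudo-dimension at most $d$, where $d\ge1$, and assume Condition~\ref{cond}. For $n\ge2$ and $0<\eps\le\alpha\le1$, there is a learner that achieves \eqref{goal} with probability at least $2/3$ from $C\,d\,\Gamma_{\CE}\log(dn/\eps)$ domains.
\end{corollary}

\subsection{An oracle-efficient learner for pairs}\label{sec3-3}

Algorithm~\ref{alg} enumerates $\F$. For calibration alone with two samples per domain, enumeration can be replaced by a cost-sensitive oracle. Given points $x_1,\dots,x_k$ and cost functions $\ell_1,\dots,\ell_k$, this oracle returns a minimizer of $\sum_e\ell_e(f(x_e))$ over $\F$.

\begin{proposition}[Optimal rate with an oracle]\label{oracle}
Let $n=2$, $0<\eps\le1$ and $|\F|\le2^d$ with $d\ge1$, and assume Condition~\ref{cond}. With probability at least $2/3$, a randomized predictor with $\ECE_\Pi\le\eps$ can be learned from $O(d/\eps^6)$ domains and $O(\eps^{-3})$ oracle calls. For $\SCE_\Pi\le\eps$, it suffices to use $O(d/\eps^4)$ domains and $O(\eps^{-2})$ calls.
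\end{proposition}

Both numbers of domains are optimal by Theorem~\ref{main}. The learner is the herding form of the conditional gradient method \citep{bach}. It uses the first sample of each domain to build a cost function for the second.

\section{Minimax lower bounds}\label{sec4}

In this section, we show that the rates of Theorem~\ref{upper} cannot be improved and that its assumptions cannot be dropped.

\subsection{Lower bound on the number of domains}

\begin{theorem}[Minimax lower bound]\label{lower}
Let $d\ge1$, $n\ge2$, $0<\eps\le1/30000$, $\eps\le\alpha\le1$ and $\CE\in\{\ECE,\SCE\}$. There are a finite set $\X$ and a class of size $2^d$ with the following property. If $k\le c\,d\,\Gamma_{\CE}$, then every learner violates \eqref{goal} with probability greater than $1/3$ for some $\Pi$ that satisfies Condition~\ref{cond}.
\end{theorem}

Theorem~\ref{lower} places no restriction on the output of the learner, and only the term $1/\alpha^2$ uses the accuracy requirement. To obtain the exponents $5$ and $6$, we place about $1/\eps$ small copies of Example~\ref{ex} along the score axis. Domains supported on one copy prevent the learner from merging scores across copies. Domains spread over all copies distinguish $f_0$ from $f_1$, but they reveal information only when two samples fall in the same copy. When $n\le1/\eps$, a few randomly placed heavy copies produce many uninformative coincidences of this kind, which hide the informative ones.

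\subsection{Necessity of the assumptions}

\begin{proposition}[Limits with any number of domains]\label{limits}
In each case below, there is a class of two predictors such that, for every $k$ and every learner, the stated event has probability at least $1/2$ under some $\Pi$.
\begin{itemize}
\item[(a)] With $n=1$ and $\Pi$ satisfying Condition~\ref{cond}: $\SCE_\Pi(\hat g)\ge1/800$.
\item[(b)] With any $n\ge1$ and $\Pi$ unrestricted: $\ECE_\Pi(\hat g)\ge\min_{f\in\F}\ECE_\Pi(f)+1/(18n)$.
\end{itemize}
\end{proposition}

Part (a) shows that two samples per domain is the exact threshold for learnability. Part (b) shows that, without an assumption like Condition~\ref{cond}, excess calibration error $\eps$ requires $n\gtrsim1/\eps$.

\section{Discussion}\label{sec5}

We have determined how the number of domains trades against their size when the goal is calibration on an unseen domain. Pairs of samples already suffice, the benefit of larger domains is first cubic and then quadratic for $\ECE$, and it ends at a size that does not depend on the class.

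Three questions remain. Our rates assume that some candidate is calibrated, or nearly so, and for the fully agnostic problem we have only the lower bound in Proposition~\ref{limits}(b). Our oracle-efficient learner is optimal only for bounded $n$ and does not control the risk. Finally, we do not know whether the logarithmic factor in Corollary~\ref{pdim} can be removed.

\appendix

\section{Proofs for Section~\ref{sec3}}\label{appA}

\subsection{Proof of Lemma~\ref{moments}}

Let $\phi_1,\dots,\phi_N$ be i.i.d.\ vectors of norm at most one in a Hilbert space, with mean $\mu$, and put $\xi_i=\phi_i-\mu$. Then
\[
Z:=\frac1N\sum_{i\ne j}\langle\phi_i,\phi_j\rangle
=(N-1)\|\mu\|^2+\frac{2(N-1)}N\sum_i\langle\mu,\xi_i\rangle+\frac1N\sum_{i\ne j}\langle\xi_i,\xi_j\rangle.
\]
The two random terms are centered and uncorrelated, and $\E\|\xi_i\|^2\le1$. Hence
\begin{equation}\label{ustat}
\E Z=(N-1)\|\mu\|^2,\qquad \Var Z\le4\,\E Z+2.
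\end{equation}

\emph{The binned statistic.} Let $q_b$ be the probability of bin $b$ under $P$, and let $\delta_b$ be the mean of $y-f(x)$ in that bin, with $\delta_b=0$ if $q_b=0$. Put $m_P=\sum_bq_b|\delta_b|$. Since $|\bar f-f|\le\eps/4$, we have $\ECE_P(\bar f)\le m_P+\eps/4$.

Condition on the bins of all $n$ samples. The contributions of the bins to $T_f$ are then independent. By \eqref{ustat}, $T_f$ has conditional mean $G=\sum_b(N_b-1)_+\delta_b^2$ and conditional variance at most $4G+V$. Let $G_i$ be $G$ computed without sample $i$. The Efron--Stein inequality gives
\[
\Var G\le\sum_i\E(G-G_i)^2=\E\sum_bN_b\ind\{N_b\ge2\}\delta_b^4\le2\,\E G.
\]
Since $\E G=\theta_P$, we obtain $\Var(T_f\mid P)\le V+6\theta_P$. Jensen's inequality gives $\theta_P\le n\sum_bq_b\delta_b^2\le n\rho_P^2(f)$.

Using $(1-q)^{n-1}\le1/(1+(n-1)q)$ and $n-1\ge n/2$, we have
\[
\E(N_b-1)_+\ge\frac12\E\big[N_b\ind\{N_b\ge2\}\big]=\frac{nq_b}2\big(1-(1-q_b)^{n-1}\big)\ge\frac{n^2q_b^2}{4+2nq_b}.
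\]
By the Cauchy--Schwarz inequality,
\[
m_P^2\le\sum_b\frac{q_b^2\delta_b^2}{4+2nq_b}\cdot\sum_b(4+2nq_b)\le\frac{\theta_P}{n^2}(4B+2n)=\frac{\theta_P}A.
\]

\emph{The kernel statistic.} Put $m_P=\SCE_P(f)$ and define
\begin{equation}\label{feature}
\phi_f(x,y)=\frac{y-f(x)}{\sqrt2}\,\big(1,\ \ind\{\,\cdot<f(x)\}\big)\in\R\oplus L^2[0,1].
\end{equation}
These vectors have norm at most one, and their inner products are the summands in \eqref{Tker}. With $\mu=\E_P\phi_f$, equation \eqref{ustat} gives $\theta_P=(n-1)\|\mu\|^2$ and the variance bound. A 1-Lipschitz test function satisfies $w(s)=w(0)+\int_0^1w'(u)\ind\{u<s\}\,du$, so
\begin{equation}\label{lip}
c_P(w)=\sqrt2\,\big\langle(w(0),w'),\mu\big\rangle\le2\|\mu\|.
\end{equation}
Thus $\theta_P\ge(n-1)m_P^2/4\ge Am_P^2$. Conditioning on $f(x)$ gives $\|\mu\|\le\ECE_P(f)\le\rho_P(f)$, which proves the upper bound on $\theta_P$. \qed

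\subsection{Proof of Lemma~\ref{clip}}

Condition on $P$. Write $U=\lambda T_f$ and $a=\E U=\lambda\theta_P\ge0$, and let $\psi$ denote clipping to $[-1,1]$. Lemma~\ref{moments} gives $\Var U\le\kappa+6\lambda a$, and $\lambda\le1/256$ because $V\ge2$.

Suppose that $a\le1$. Then $\E\psi(U)^2\le\E U^2\le2a+\kappa$. Since $|\psi(u)-u|=(|u|-1)_+\le u^2/4$, we also have $|\E\psi(U)-a|\le a/2+\kappa/4$.

Suppose that $a>1$. Both $\E\psi(U)$ and $\E\psi(U)^2$ are at most one. For all real $u$,
\[
\psi(u)\ge\tfrac34-2(u/a-1)^2.
\]
Indeed, the right side is below $-1$ for $u<0$, below $u/a\le\psi(u)$ for $0\le u\le a$, and below $1=\psi(u)$ for $u>a$. Hence
\[
\E\psi(U)\ge\tfrac34-2\Var(U)/a^2\ge\tfrac34-2\kappa-12\lambda\ge\tfrac12-2\kappa.
\]
Averaging the two cases over $P$ proves the moment bounds.

If $\rho^2(f)\le\lambda V/n$, then $h_f\le\lambda n\rho^2(f)\le\kappa$. If $\CE_\Pi(\bar f)>\eps$, then $\E m_P>3\eps/4$, and so $\E[m_P\ind\{m_P\ge\eps/4\}]\ge\eps/2$. Because $m_P\le1$,
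\[
h_f\ge\E\big[m_P\min(1,\lambda Am_P)\big]\ge\min\Big\{\frac\eps2,\frac{\lambda A\eps^2}8\Big\}\ge32\kappa.
\]
The last step uses $\eps\ge2^{16}\kappa$ and $A\eps^2\ge256\lambda V$. \qed

\subsection{Proof of Theorem~\ref{upper}}

For \eqref{Tbin}, we have $V/A^2\le72B\max(n,B)/n^3$ and $B\le3/\eps$. For \eqref{Tker}, we have $V/A^2=128/n^2$. In both cases $1/\kappa\lesssim\Gamma_{\CE}$.

The variables $W_f^1,\dots,W_f^k$ are i.i.d.\ in $[-1,1]$. By Bernstein's inequality, their average deviates from $\E W_f$ by at least $t$ in a given direction with probability at most
\[
\exp\Big(-\frac{kt^2}{2\,\E W_f^2+4t/3}\Big).
\]

Call $f$ \emph{good} if $\E W_f\le4\kappa$ and $\E W_f^2\le4\kappa$. By Lemma~\ref{clip}, every member of $\F_0$ is good. Taking $t=2\kappa$ shows that a good $f$ is rejected with probability at most $\exp(-k\kappa/4)$.

If $\CE_\Pi(\bar f)>\eps$, then $h_f\ge32\kappa$. Hence $\E W_f\ge6\kappa+h_f/4$ and $\E W_f^2\le3h_f$. Taking $t=h_f/4$ shows that $f$ is kept with probability at most $\exp(-3kh_f/304)\le\exp(-k\kappa/4)$.

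By a union bound, with probability at least $1-\delta/2$, the set $\widehat{\mathcal I}$ contains every good candidate and each of its members satisfies $\CE_\Pi(\bar f)\le\eps$.

The empirical risk of $f$ is an average of $k$ i.i.d.\ batch losses in $[0,1]$. By Hoeffding's inequality, with probability at least $1-\delta/2$, it is within $\alpha/16$ of $R_\Pi(f)$ for all $f\in\F$. Rounding changes the risk by at most $\eps/2\le\alpha/2$. On the intersection of the two events,
\begin{equation}\label{risk}
\CE_\Pi(\hat g)\le\eps\quad\text{and}\quad R_\Pi(\hat g)\le R_\Pi(f)+5\alpha/8\quad\text{for every good }f.
\end{equation}
This proves the theorem. The argument for \eqref{risk} uses only that some candidate is good. \qed

\subsection{Proof of Corollary~\ref{pdim}}

Let $L=\lceil\max\{16/\alpha,\sqrt{n/(\lambda V)}\}\rceil$. Since $\lambda V\ge\kappa\gtrsim\eps^6$, we have $\log L\lesssim\log(n/\eps)$. Round each member of $\F$ down to a multiple of $1/L$, and call the resulting class $\F_L$. By Sauer's lemma, $\F_L$ has at most $(jL+1)^d$ restrictions to any $j$ points.

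Choose $f^*\in\mathcal I$ with $R_\Pi(f^*)\le R^*+\alpha/8$, and let $f'$ be its rounding. In almost every domain, $\E_P[y\mid f']-f'=\E_P[f^*-f'\mid f']\in[0,1/L]$. Thus $\rho^2(f')\le\lambda V/n$, and Lemma~\ref{clip} bounds both $\E W_{f'}$ and $\E W_{f'}^2$ by $3\kappa$. Also $R_\Pi(f')\le R^*+\alpha/4$.

Draw $k_0$ batches, and form a finite class $\F'$ by choosing one member of $\F_L$ for each restriction to their $k_0n$ points. For each pair of functions in $\F_L$, consider the event that they disagree somewhere on a batch. On $2k_0$ batches, these events have at most $\Lambda=(2k_0nL+1)^{2d}$ patterns. The $\eps$-net theorem \citep{blumer} states that, for $k_0\ge8/t$, the sample misses some such event of probability greater than $t$ with probability at most $2\Lambda\,2^{-k_0t/2}$. For $t=\min(\kappa/2,\alpha/8)$, this bound is at most $1/6$ with some $k_0\lesssim d\,\Gamma_{\CE}\log(dn/\eps)$.

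Outside this failure event, the representative $f''\in\F'$ of $f'$ disagrees with $f'$ on a new batch with probability at most $t$. Hence $f''$ is good and $R_\Pi(f'')\le R^*+3\alpha/8$. Since $\log|\F'|\lesssim d\log(dn/\eps)$, running Algorithm~\ref{alg} on $\F'$ with new batches and applying \eqref{risk} with $\delta=1/6$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{oracle}}

For $\SCE$, let $\phi_f$ be as in \eqref{feature} and set $\zeta=\eps^2/12$. For $\ECE$, let $\phi_f(x,y)\in\R^B$ have the entry $y-f(x)$ in the bin of $f(x)$ and zeros elsewhere, and set $\zeta=\eps^2/(12B)$. For a distribution $\pi$ on $\F$, put $\phi_\pi=\E_{f\sim\pi}\phi_f$. Let $g_\pi$ be the predictor that draws a new $f\sim\pi$ for each prediction and outputs $\bar f(x)$. Define the bilinear forms
\[
D(\pi,\pi')=\E_{P\sim\Pi}\langle\E_P\phi_\pi,\E_P\phi_{\pi'}\rangle,\qquad
\hat D(\pi,\pi')=\frac1k\sum_e\langle\phi_\pi(x_1^e,y_1^e),\phi_{\pi'}(x_2^e,y_2^e)\rangle.
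\]
By \eqref{lip}, which extends to mixtures by linearity, and by the Cauchy--Schwarz inequality, we have in the two respective cases
\[
\SCE_\Pi(g_\pi)\le2\sqrt{D(\pi,\pi)},\qquad \ECE_\Pi(g_\pi)\le\sqrt{B\,D(\pi,\pi)}+\eps/4.
\]
It therefore suffices to find $\pi$ with $D(\pi,\pi)\le3\zeta$.

For $k\ge Cd/\zeta^2$, Hoeffding's inequality shows that $|\hat D-D|\le\zeta$ on $\F\times\F$ with probability at least $2/3$. By bilinearity, the same bound then holds for all mixtures. Start with any $f_1$, let $\pi_j$ be uniform on the list $f_1,\dots,f_j$, and let $f_{j+1}$ minimize $\hat D(\pi_j,f)$ over $\F$. Each step takes one oracle call.

Any $f^*\in\mathcal I$ has $\E_P\phi_{f^*}=0$ almost surely. Hence $D(\pi_j,f^*)=0$ and $D(\pi_j,f_{j+1})\le2\zeta$. It follows that
\[
(j+1)^2D(\pi_{j+1},\pi_{j+1})\le j^2D(\pi_j,\pi_j)+4j\zeta+1.
\]
Summing gives $D(\pi_j,\pi_j)\le2\zeta+1/j$, and we stop at $j=\lceil1/\zeta\rceil$. \qed

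\section{Proofs for Section~\ref{sec4}}\label{appB}

We write $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. We use the standard facts that $H$ is a metric dominating total variation, that $H^2\le\min(2,\chi^2)$, and that $H^2$ is jointly convex, subadditive over products and nonincreasing under data processing.

\subsection{Reduction to two candidates}

Each construction consists of two predictors $f_0,f_1$ and two domain distributions $\Pi_0,\Pi_1$ with $\ECE_{\Pi_j}(f_j)=0$. Let $Q_j$ be the law of one batch under $\Pi_j$.

Take $d$ disjoint copies of the feature space. For $\tau\in\{0,1\}^d$, let $f_\tau$ equal $f_{\tau_i}$ on copy $i$. Let $\Pi_\tau$ choose $i$ uniformly and then draw a domain on copy $i$ from $\Pi_{\tau_i}$. Each $\Pi_\tau$ satisfies Condition~\ref{cond} for $\F=\{f_\tau\}$. Given losses $\mathcal L_0,\mathcal L_1$ on predictors, put $\mathcal L_\tau(g)=d^{-1}\sum_i\mathcal L_{\tau_i}(g^{(i)})$, where $g^{(i)}$ is the restriction of $g$ to copy $i$. Calibration errors and risks under $\Pi_\tau$ decompose in this way, because every domain lies in a single copy.

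\begin{lemma}[Assouad's argument]\label{assouad}
Suppose that $\mathcal L_0,\mathcal L_1\ge0$ and $\mathcal L_0(g)+\mathcal L_1(g)\ge\Delta$ for every randomized predictor $g$. If $kH^2(Q_0,Q_1)\le d/100$, then for every learner there is a $\tau$ such that, under $\Pi_\tau$, we have $\mathcal L_\tau(\hat g)\ge\Delta/16$ with probability greater than $1/3$.
\end{lemma}

\begin{proof}
Let $\hat\tau_i$ minimize $\mathcal L_j(\hat g^{(i)})$ over $j$, and let $Z$ be the fraction of coordinates with $\hat\tau_i\ne\tau_i$. Then $\mathcal L_\tau(\hat g)\ge Z\Delta/2$. Flipping one coordinate of $\tau$ changes the law of one batch by $H^2(Q_0,Q_1)/d$ in squared Hellinger distance. It therefore changes the law of the data by at most $1/10$ in total variation. For uniform $\tau$, this gives $\E Z\ge0.45$, and so $\PP(Z\ge1/8)\ge(0.45-0.125)/0.875>1/3$.
\end{proof}

\subsection{Properties of Example~\ref{ex}}

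Fix a randomized predictor $g$ on $\{1,2,3\}$. Write $g_x(w)=\E[w(S)\mid x]$ and $\mu_x=\E[S\mid x]$. The table in Example~\ref{ex} gives $c_{P_+}(1)-c_{P_-}(1)=2\omega-(\mu_3-\mu_1)/2$. Hence
\begin{equation}\label{force}
\SCE_{P_-}(g)+\SCE_{P_+}(g)\ge\tfrac12\,|4\omega-(\mu_3-\mu_1)|.
\end{equation}
The table also gives
\begin{equation}\label{pert}
\begin{aligned}
c_{M_{0,t}}(w)&=c_M(w)+\tfrac{t\beta}2\big(g_2(w)-g_3(w)\big),\\
c_{M_{1,t}}(w)&=c_M(w)+\tfrac{t\beta}2\big(g_2(w)-g_1(w)\big).
\end{aligned}
\end{equation}

Write $dM_{j,t}/dM=1+t\varphi_j$. Then $\E_M\varphi_j=0$. Since all label means lie in $[1/4,3/4]$,
\[
\gamma_j:=\E_M\varphi_j^2\le\tfrac{16}3\big(\tfrac12\beta^2+\tfrac14\cdot4\beta^2\big)=8\beta^2=:\gamma.
\]
Let $t$ be a symmetric random variable in $[-1,1]$, and let $t'$ be an independent copy. For $N$ samples,
\begin{equation}\label{chi}
\chi^2\big(\E_tM_{j,t}^{N}\,\big\|\,M^{N}\big)=\E(1+tt'\gamma_j)^N-1
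=\sum_{i\ge1}\binom N{2i}(\E t^{2i})^2\gamma_j^{2i}
\le(\E t^2)^2\big(\cosh(N\gamma)-1\big).
\end{equation}
The divergence is zero when $N\le1$.

\subsection{Proof of Theorem~\ref{lower}}

It suffices to prove the bound for each term of $\Gamma_{\CE}$ separately and then use the construction for the largest term. Steps 1 to 3 concern $\SCE$, and they also apply to $\ECE$ because $\ECE\ge\SCE$. In these three steps we take $v=1/2$ and $\omega=1/20$.

\medskip\noindent\textbf{Step 1: the term $1/(n^2\eps^4)$.}
Let $\Pi_j$ be uniform on $\{P_-,P_+,M_{j,1},M_{j,-1}\}$. Applying \eqref{pert} with $w(s)=s$ gives
\[
\sum_{j\in\{0,1\}}\sum_{t=\pm1}\SCE_{M_{j,t}}(g)\ge\beta|\mu_2-\mu_3|+\beta|\mu_2-\mu_1|\ge\beta|\mu_3-\mu_1|.
\]
Together with \eqref{force}, this yields, for every $g$,
\begin{equation}\label{sep1}
\SCE_{\Pi_0}(g)+\SCE_{\Pi_1}(g)\ge\tfrac14|4\omega-(\mu_3-\mu_1)|+\tfrac\beta4|\mu_3-\mu_1|\ge\beta\omega.
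\end{equation}
If $n\gamma\le1$, then convexity, the triangle inequality and \eqref{chi} give $H^2(Q_0,Q_1)\le4(\cosh(n\gamma)-1)\le4n^2\gamma^2$. The final bound is trivial if $n\gamma>1$. Take $\beta=400\eps\le\omega$. Then $H^2(Q_0,Q_1)\lesssim n^2\eps^4$, and Lemma~\ref{assouad} applies with $\mathcal L_j=\SCE_{\Pi_j}$ and $\Delta=20\eps>16\eps$.

\medskip\noindent\textbf{Step 2: the term $1/\eps$.}
Take $\beta=1/20$. With probability $p=8000\eps$, draw the domain as in Step 1. Otherwise use the domain $M$. By \eqref{sep1}, we may take $\Delta=p/400=20\eps$. By convexity, $H^2(Q_0,Q_1)\le2p$ for every $n$, and Lemma~\ref{assouad} applies.

\medskip\noindent\textbf{Step 3: the term $1/\alpha^2$.}
If $\alpha>1/4000$, then $1/\alpha^2\lesssim1/\eps$ and Step 2 suffices. Otherwise put $\zeta=2000\alpha\le1/2$. Let $\Pi_j$ give probability $1/2+(-1)^j\zeta$ to $P_-$ and the remaining probability to $P_+$. By data processing, $H^2(Q_0,Q_1)\le8\zeta^2$.

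Let $\eta_\pm(x)$ be the label mean under $P_\pm$, and let $L_\pm(g)=\E_{P_\pm}(S-\eta_\pm(x))^2$. This differs from the risk on $P_\pm$ by a constant. We have $L_-(f_0)=L_+(f_1)=0$ and $L_+(f_0)=L_-(f_1)=4\omega^2$. The functions $w_\pm(s)=s-v\mp3\omega$ are 1-Lipschitz and bounded by one, and
\begin{align*}
L_-(g)+c_{P_-}(w_-)&=\E_{P_-}[(\eta_--S)(\eta_--v+3\omega)]=2\omega(v+\omega-\mu_2),\\
L_+(g)+c_{P_+}(w_+)&=\E_{P_+}[(\eta_+-S)(\eta_+-v-3\omega)]=2\omega(\mu_2-v+\omega).
\end{align*}
The nonnegative numbers $Y_\pm=L_\pm(g)+\SCE_{P_\pm}(g)$ therefore satisfy $Y_-+Y_+\ge4\omega^2$. Define
\begin{align*}
\mathcal L_j(g)&=R_{\Pi_j}(g)-R_{\Pi_j}(f_j)+\SCE_{\Pi_j}(g)\\
&=\big(\tfrac12+(-1)^j\zeta\big)Y_-+\big(\tfrac12-(-1)^j\zeta\big)Y_+-\big(\tfrac12-\zeta\big)4\omega^2.
\end{align*}
Then $\mathcal L_j\ge0$ and $\mathcal L_0+\mathcal L_1\ge8\zeta\omega^2=40\alpha=:\Delta$. Since $R^*\le R_{\Pi_\tau}(f_\tau)$, the goal \eqref{goal} implies $\mathcal L_\tau(\hat g)\le\alpha+\eps<\Delta/16$. Lemma~\ref{assouad} applies.

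\medskip\noindent\textbf{Step 4: the terms $1/(n^2\eps^5)$ and $1/(n^3\eps^6)$ for $\ECE$.}

\emph{Construction.} Let $\beta=\omega=500\eps\le1/60$ and $J=\lfloor1/(60\omega)\rfloor\asymp1/\eps$. For $b=1,\dots,J$, take a copy of Example~\ref{ex} with center $v_b=1/3+20\omega b$, and call it cell $b$. Denote its domains by $P^b_\pm$, $M^b_{j,t}$ and $M^b$. The feature space is the disjoint union of the cells, and $f_j$ is defined cell by cell.

Put $a=2n/J$. Let $\sigma_1,\dots,\sigma_J$ be uniform signs and let $z_1,\dots,z_J$ be Bernoulli variables with mean $\min(1,a/2)$, all independent. Define the random measure
\[
\nu_j=\sum_{b=1}^J\big(aM^b_{j,\sigma_b}+z_bM^b\big),\qquad\text{with total mass }\ |\nu|=2n+\sum_bz_b.
\]
Given $(z,\sigma)$, draw a Poisson process with intensity $\nu_j$, and let $\mathcal E$ be the event that it has at least $n$ points. The probability $\PP(\mathcal E\mid z,\sigma)$ depends only on $z$. It is at least $1/2$, because $|\nu|\ge2n$ and Chebyshev's inequality gives $\PP(\mathrm{Poi}(2n)<n)\le2n/(n+1)^2\le1/2$.

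A \emph{spread domain} is $\nu_j/|\nu|$, where $(z,\sigma)$ is drawn from its conditional law given $\mathcal E$. This law does not depend on $j$, and under it the signs remain uniform and independent of each other and of $z$. Since $\E|\nu|\le3n$, Jensen's inequality gives
\begin{equation}\label{mass}
\E\big[a/|\nu|\ \big|\ \mathcal E\big]\ge\tfrac12\,\E\big[a/|\nu|\big]\ge\frac1{3J}.
\end{equation}
With probability $1/2$, $\Pi_j$ draws a spread domain. Otherwise it draws uniformly from the $2J$ domains $P^b_\pm$. Calibration is preserved by mixing domains, so $\ECE_{\Pi_j}(f_j)=0$.

\emph{No predictor works for both distributions.} Fix $g$. For feature $x$ of cell $b$, put
\begin{align*}
\tilde\mu_{bx}&=\E\big[(S-v_b)\ind\{|S-v_b|<10\omega\}\mid b,x\big],\\
\ell_{bx}&=\E\big[|S-v_b|\,\ind\{|S-v_b|\ge10\omega\}\mid b,x\big].
\end{align*}
Let $u_b=\tilde\mu_{b3}-\tilde\mu_{b1}$ and $G_b=\ECE_{P^b_-}(g)+\ECE_{P^b_+}(g)$.

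The label means under $P^b_\pm$ are within $3\omega$ of $v_b$. Hence the test function $w(s)=\mathrm{sign}(v_b-s)\ind\{|s-v_b|\ge10\omega\}$ gives $G_b\ge(\ell_{b1}+\ell_{b3})/4$. By \eqref{force}, we also have $G_b\ge\frac12|4\omega-u_b|-\frac12(\ell_{b1}+\ell_{b3})$. Adding twice the first inequality to the second gives
\begin{equation}\label{local}
G_b\ge|4\omega-u_b|/6.
\end{equation}

Next consider the spread domains. The functions
\[
w_b(s)=\frac{s-v_b}{10\omega}\,\ind\{|s-v_b|<10\omega\}
\]
are bounded by one and are nonzero on disjoint sets. For $j=0$, use the test function
\[
w=\sum_b\sigma_b\,\mathrm{sign}(\tilde\mu_{b2}-\tilde\mu_{b3})\,w_b.
\]
Expand $c_P(w)$ for $P=\nu_0/|\nu|$ by \eqref{pert}, and average over $\sigma$. Terms containing a single sign or two different signs vanish. Since $\beta=\omega$, what remains gives
\[
\E_\sigma\ECE_P(g)\ge\frac a{20|\nu|}\sum_b|\tilde\mu_{b2}-\tilde\mu_{b3}|.
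\]
For $j=1$, the same bound holds with $\tilde\mu_{b1}$ in place of $\tilde\mu_{b3}$. Combining these two bounds with \eqref{mass} and \eqref{local},
\begin{equation}\label{sep2}
\ECE_{\Pi_0}(g)+\ECE_{\Pi_1}(g)\ge\frac1J\sum_b\Big(\frac{|4\omega-u_b|}{12}+\frac{|u_b|}{120}\Big)\ge\frac\omega{30}>16\eps.
\end{equation}

\emph{One batch carries little information.} Let $\tilde Q_j$ be the unconditional law of the Poisson process. Given $\mathcal E$, ordering its points at random and keeping the first $n$ produces exactly a batch from a spread domain. The event $\mathcal E$ has the same probability, at least $1/2$, for both values of $j$. The remaining half of $\Pi_j$ does not depend on $j$. Finally, $\tilde Q_j$ is a product of laws $\tilde Q_j^b$ over the cells. Therefore
\begin{equation}\label{cells}
H^2(Q_0,Q_1)\le2H^2(\tilde Q_0,\tilde Q_1)\le2\sum_bH^2(\tilde Q_0^b,\tilde Q_1^b).
\end{equation}

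Given $(z_b,\sigma_b)$, cell $b$ contains $N\sim\mathrm{Poi}(a+z_b)$ independent points from $M^b_{j,t}$, where $t=\sigma_ba/(a+z_b)$. Conditionally on $N$, the variable $t$ is symmetric. Compare both $\tilde Q_0^b$ and $\tilde Q_1^b$ with the law that has the same distribution of $N$ and draws the points from $M^b$. The triangle inequality and \eqref{chi} give
\begin{equation}\label{onecell}
H^2(\tilde Q_0^b,\tilde Q_1^b)\le4\sum_{i\ge2}\frac{\big(\E[t^2\ind\{N=i\}]\big)^2}{\PP(N=i)}\big(\cosh(i\gamma)-1\big),\qquad\gamma=8\omega^2\le1.
\end{equation}

Suppose that $a\ge1$. If $a\gamma>1$, the left side of \eqref{onecell} is at most $2\le2a^2\gamma^2$. If $a\gamma\le1$, we use $t^2\le1$, the bound $\cosh u-1\le u^2\exp(u)/2$ for $u\ge0$, and the stochastic domination of $N$ by $N'\sim\mathrm{Poi}(2a)$. The right side of \eqref{onecell} is then at most
\[
2\gamma^2\,\E\big[N'^2\exp(\gamma N')\big]=2\gamma^2\big(4a^2\mathrm e^{2\gamma}+2a\mathrm e^{\gamma}\big)\exp\big(2a(\mathrm e^\gamma-1)\big)\lesssim a^2\gamma^2.
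\]

Suppose that $a<1$, so that $\PP(z_b=1)=a/2$. For $i\ge2$,
\[
\PP(N=i)\ge\frac{a}{2\mathrm e^2\,i!},\qquad
\E[t^2\ind\{N=i\}]\le\frac{a^i+a^2(1+a)^{i-2}}{i!}\le\frac{a^22^i}{i!},\qquad
\cosh(i\gamma)-1\le\gamma^2\mathrm e^i.
\]
The right side of \eqref{onecell} is thus at most $8\mathrm e^2a^3\gamma^2\sum_i(4\mathrm e)^i/i!\lesssim a^3\gamma^2$.

Substituting these bounds in \eqref{cells}, with $a=2n/J$, $J\asymp1/\eps$ and $\gamma\asymp\eps^2$, gives
\[
H^2(Q_0,Q_1)\lesssim J\gamma^2\min(a^2,a^3)\lesssim\min(n^2\eps^5,\ n^3\eps^6).
\]
By \eqref{sep2}, Lemma~\ref{assouad} applies with $\mathcal L_j=\ECE_{\Pi_j}$ and $\Delta=\omega/30$. This completes the proof. \qed

\subsection{Proof of Proposition~\ref{limits}}

(a) Use Step 1 above with $\beta=\omega=1/20$. For $n=1$ we have $Q_0=Q_1$, so $\hat g$ has the same law under $\Pi_0$ and $\Pi_1$. By \eqref{sep1}, every predictor has smooth calibration error at least $1/800$ under one of them. One of these two events has probability at least $1/2$.

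(b) Let $\X$ be a single point. A domain is then a Bernoulli parameter $p\in[0,1]$, and $\ECE_p(g)=\E|S-p|$. Let $\F$ consist of the constants $p_0=1/2$ and $p_1=1/2+2/(9n)$.

For a polynomial $q$ of degree at most $n$, Bernstein's inequality for polynomials states that $|q'(p)|\le n\|q\|_\infty/\sqrt{p(1-p)}$, where the norm is taken on $[0,1]$. Hence $|q(p_1)-q(p_0)|\le\frac23\|q\|_\infty$. By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[0,1]$, of total variation norm at most $2/3$, such that $\int q\,d\nu=q(p_1)-q(p_0)$ for all these polynomials. Taking $q=1$ shows that $\nu^+$ and $\nu^-$ have the same mass, which is at most $1/3$.

Let $\Pi_0$ and $\Pi_1$ be the normalizations of $\delta_{p_0}+\nu^+$ and $\delta_{p_1}+\nu^-$, where $\delta_p$ is the point mass at $p$. They have the same first $n$ moments, so $Q_0=Q_1$. Since $\Pi_j$ puts mass at least $3/4$ on $p_j$, the triangle inequality gives
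\[
\ECE_{\Pi_j}(g)-\ECE_{\Pi_j}(p_j)\ge\tfrac12\,\E|S-p_j|.
\]
The two right sides sum to at least $(p_1-p_0)/2=1/(9n)$. We conclude as in (a). \qed

\end{document}
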